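\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}[2]{\mathrm{KL}\!\left(#1\,\middle\|\,#2\right)}
\DeclareMathOperator{\NELBO}{NELBO}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\DTC}{DTC}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
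\newtheorem{remark}{Remark}[section]

\newcounter{takeaway}
\newcommand{\takeaway}[1]{\par\medskip\noindent\refstepcounter{takeaway}%
\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}%
{\small\textbf{Takeaway \thetakeaway.} #1}}\par\medskip}

\title{What Does It Cost to Sample a Discrete Diffusion Model?\\
The Oracle Distance in Finitely Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many network evaluations turn a good ELBO into good samples?
The Oracle Distance identity of Casado Noguerales et al.\ expresses the excess $\delta$ of the negative ELBO over the data entropy as a path KL divergence.
It describes a process in continuous time, whereas samplers take finitely many steps.
We first extend it to the ancestral sampler.
For every regular token-factorizing noising process and every leave-one-out head, steps of size $h$ on a randomly shifted grid change the identity by at most $(e^{6h}-1)(\delta+\min\{\TC,\DTC\})$, where $\TC$ and $\DTC$ are the total and dual total correlation of the data.
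We then prove a matching lower bound against all adaptive samplers, again for every such process.
Together the two results determine the worst-case cost of sampling up to a constant factor.
When $\delta$ is a fixed fraction of the target KL error $\varepsilon$, masked, uniform, and hybrid diffusion on sequences of length $L$ need $\Theta((\DTC/\varepsilon)\log L)$ evaluations, over a range of $\DTC$ extending from $\varepsilon\log L$ to $L^{1-\gamma}\min\{1,\varepsilon\}$ for any fixed $\gamma>0$.
No other sampler, and no other regular token-wise noise, improves this order.
\end{abstract}

\section{Introduction}\label{sec:intro}

A discrete diffusion model corrupts the tokens of a sequence independently and is trained to undo the corruption \citep{austin2021,campbell2022}.
\citet{casado2026} identified what its training loss measures.
By their Oracle Distance identity, the negative ELBO (NELBO) exceeds the data entropy by exactly the KL divergence $\delta$ between the true and the learned reverse trajectories.
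An exact simulation of the learned process therefore has KL error at most $\delta$.

In practice the network is evaluated $N$ times and many tokens are updated after each evaluation.
The identity does not cover this case, and its authors leave the passage to finite-step samplers open.
For several specific kernels, later work shows that $\widetilde O(\DTC/\varepsilon)$ steps keep the discretization error below $\varepsilon$ \citep{dmitriev2026b,wainwright2026,chenwang2026}.
These guarantees are not stated in terms of the NELBO, and they do not say whether another sampler or another kernel could be much faster.
This leaves the following question:
\begin{center}
\emph{How many evaluations are needed to reach the accuracy that the ELBO promises?}
\end{center}

Our answer is that an error of $2\delta$ costs $\Theta((\DTC/\delta)\log L)$ evaluations in the worst case.
It comes in three parts.

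\textbf{(i) The finite-step Oracle Distance.}
The NELBO of the $N$-step ancestral sampler obeys the Oracle Distance identity up to an explicit remainder, which involves neither the sequence length nor the vocabulary size (Theorem~\ref{thm:finite}).
The coefficient of $\delta$ tends to one as the steps shrink.
The result holds for all token-wise kernels with smooth rates and a fixed jump graph.

\textbf{(ii) A universal evaluation floor.}
Under each of these kernels, a sampler that reaches error $\varepsilon$ whenever $\DTC\le D$ and $\delta\le\kappa\varepsilon$ must make $\Omega(\kappa(D/\varepsilon)\log\Gamma)$ evaluations, where $\Gamma=L\min\{1,\varepsilon\}/D$ (Theorem~\ref{thm:lower}).
The sampler may be randomized and may choose its inputs and noise levels adaptively.

\textbf{(iii) The exact order.}
For the standard kernels, and for every irreducible time-homogeneous kernel, the two bounds agree up to constants, logarithm included (Corollary~\ref{cor:theta}).

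\section{Token-factorizing diffusion on a unit clock}\label{sec:setup}

Let $X\sim q$ be a clean sequence in $\Y^L$, with $|\Y|=V\ge2$.
Given $X$, each position $i$ runs an independent Markov chain $Z^i_t$ on a finite alphabet $\Zs\supseteq\Y$, started at $X^i$, with jump rates $R^i_t$.
We write $K^i_t(a,x)=\P(Z^i_t=x\mid X^i=a)$, $K^i_{s,t}$ for the kernel from time $s$ to time $t$, and $q_t=\Law(Z_t)$.
We drop the index $i$ when it is clear, and $z^{-i}$ denotes $z$ without position $i$.
Logarithms are natural.
The dependence between tokens is measured by
\[
\TC(X)=\sum_iH(X^i)-H(X),\qquad \DTC(X)=H(X)-\sum_iH(X^i\mid X^{-i}).
\]
Both are nonnegative, and their sum is $\sum_iI(X^i;X^{-i})$.
Their conditional versions are defined by conditioning every entropy, and have the same two properties.

A change of time leaves the ELBO unchanged, but it changes the meaning of a step size.
We fix the speed by requiring that each single token evolves at rate at most one.

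\begin{definition}[Unit clock]\label{def:clock}
The process is on a \emph{unit clock} if $t$ ranges over $\R$, with the clean data at $t=-\infty$, the rates are locally Lipschitz, and at every position
\begin{equation}\label{eq:clock}
\sum_{y\ne x}R_t(x,y)\le1,\qquad
\sum_{y\ne x}K_t(a,y)R_t(y,x)\le K_t(a,x),\qquad
|\partial_tR_t(x,x')|\le R_t(x,x')
\end{equation}
for all $a\in\Y$, all $x\neq x'$, and almost all $t$.
A process is \emph{regular} if a change of time puts it on a unit clock.
\end{definition}

We call a kernel \emph{interpolating} if $K_t(a,\cdot)=\alpha_t\one\{\cdot=a\}+\beta_t\omega$, where $\omega$ is a fixed distribution on $\Zs$ and $\beta_t=1-\alpha_t$ increases from $0$ to $1$.
This covers masked diffusion, uniform diffusion, and their static GIDD mixtures \citep{vonruette2025}.

\begin{proposition}[Unit clocks]\label{prop:clock}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
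\item A process on $(0,T)$ is regular if its rates are $C^1$ and each off-diagonal rate is either always positive or always zero.
\item For an interpolating kernel, $\log(\beta/\alpha)$ is a unit clock.
\item For a constant generator $R$ with exit rates at most one, $M(t+\log t)$ is a unit clock for some $M=M(R)$.
\end{enumerate}
\end{proposition}

From here on $t$ is a unit clock.
A distribution $\mu$ on $\Y$ defines a single-token reverse rate and, for $s<t$, a reverse step:
\begin{equation}\label{eq:maps}
r^\mu_t(x,y)=R_t(y,x)\,\frac{\mu K_t(y)}{\mu K_t(x)}\quad(y\ne x),
\qquad
P^\mu_{s,t}(x,y)=K_{s,t}(y,x)\,\frac{\mu K_s(y)}{\mu K_t(x)}.
\end{equation}
Let $\mu^\star_i=\Law(X^i\mid Z^{-i}_t=z^{-i})$ be the \emph{cavity} distribution.
The law of $Z_t^i$ given $Z_t^{-i}=z^{-i}$ is $\mu^\star_iK_t$.
Hence, by Bayes' rule, $\mu=\mu_i^\star$ in \eqref{eq:maps} gives the true reverse rate at position $i$ and the true law of $Z^i_s$ given $Z_t=z$ \citep[Theorem~2]{casado2026}.

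A \emph{head} is a measurable map from $(z,t)$ to $L$ distributions $\mu^\theta_i$ on $\Y$.
We assume $\mu^\star_i\ll\mu^\theta_i$ whenever $q_t(z)>0$, as is the case for softmax outputs.
The head is \emph{hollow}, or leave-one-out, if $\mu^\theta_i$ does not depend on $z^i$ \citep{sun2023}.
With $\Phi(a,b)=a\log(a/b)-a+b$, its error density and its Oracle Distance are
\begin{equation}\label{eq:delta}
e(t)=\E\sum_i\sum_{y\ne Z^i_t}\Phi\big(r^{\mu^\star_i}_t(Z^i_t,y),\,r^{\mu^\theta_i}_t(Z^i_t,y)\big),
\qquad \delta_I=\int_Ie(t)\,dt,\qquad \delta=\delta_\R .
\end{equation}
A prior $p_t$ and a decoder $p_s(\cdot\mid z)$ have the boundary mismatch
\[
\cB(s,t)=\KL{q_t}{p_t}+\E\,\KL{\Law(X\mid Z_s)}{p_s(\cdot\mid Z_s)}.
\]
In this notation, the identity of \citet[Theorems~1 and~C.1]{casado2026} states that the continuous-time NELBO on a window $I=[t_-,t_+]$ satisfies
\begin{equation}\label{eq:source}
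\NELBO_I-H(q)=\cB(t_-,t_+)+\delta_I
\end{equation}
when the right side is finite.
In particular $\delta=\NELBO-H(q)$ if the boundary mismatch vanishes as the window grows.
We use \eqref{eq:source} to interpret $\delta$; our proofs rely only on \eqref{eq:delta}.

\section{The finite-step Oracle Distance}\label{sec:finite}

The NELBO cannot control a sampler with a fixed grid, because changing the head at finitely many times does not change $\delta$.
One random shift removes this obstacle.
Given $I=[t_-,t_+]$ and $N\ge1$, draw $U$ uniformly from $[0,1]$ and set
\[
h=|I|/N,\qquad t_k=t_-+(k-U)h,\qquad k=0,\dots,N.
\]
The \emph{ancestral sampler} draws $z$ from the prior at $t_N$.
For $k=N,\dots,1$, it evaluates the head at $(z,t_k)$ and redraws all positions independently from $P^{\mu^\theta_i}_{t_{k-1},t_k}(z^i,\cdot)$.
It then applies the decoder at $t_0$.
Let $p_N$ be its output law, and let
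\[
\NELBO_N=\E\log\frac{q(Z_{t_0},\dots,Z_{t_N}\mid X,U)}{p^\theta(X,Z_{t_0},\dots,Z_{t_N}\mid U)}
\]
be its discrete-time NELBO.
Here $p^\theta$ is the joint law of the sampler, and the expectation is under the noising process.

\begin{theorem}[Finite-step Oracle Distance]\label{thm:finite}
Consider any token-factorizing process on a unit clock with a hollow head, or an interpolating kernel on the clock $\log(\beta/\alpha)$ with an arbitrary head.
For all $q$, $I$, and $N$,
\begin{equation}\label{eq:main}
\boxed{\;\KL{q}{p_N}\le\NELBO_N-H(q)=\E\,\cB(t_0,t_N)+\cL+\cF,\;}
\end{equation}
where the learning term $\cL$ and the head-independent factorization term $\cF$ satisfy
\begin{equation}\label{eq:bounds}
e^{-6h}\delta_I\le\cL\le e^{6h}\delta_I,\qquad
0\le\cF\le(e^{6h}-1)\min\{\TC(q),\DTC(q)\}.
\end{equation}
\end{theorem}

As $N\to\infty$ we have $\cL+\cF\to\delta_I$, which is the path term of \eqref{eq:source}.
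The coefficient one in front of $\delta$ cannot be lowered by any sampler (Remark~\ref{rem:one}).

Both bounds in \eqref{eq:bounds} come from one fact about a single token.
On a unit clock, the rate at which the noise erases the KL divergence between two distributions changes by a factor of at most $e^{6h}$ in time $h$ (Lemma~\ref{lem:kl}).
Applied to the true and the learned cavity, this controls $\cL$.
Applied to the true cavities at the two ends of a step, it controls $\cF$.

\begin{corollary}[Standard kernels]\label{cor:standard}
For an interpolating kernel and $N\ge2$, there are a window, a prior, and a decoder, all independent of the data and the head, such that for every $q$ and every head
\[
\KL{q}{p_N}\le\delta+(e^{6h}-1)\big(\delta+\min\{\TC(q),\DTC(q)\}\big)+\frac1{NL},
\qquad h=\frac{4\log\big(2NL^2\log(eV)\big)}{N-1}.
\]
\end{corollary}

\takeaway{With a randomly shifted grid, the training objective bounds the error of the sampler that is actually run. The extra error is of order $h(\delta+\min\{\TC,\DTC\})$, so it is governed by the dependence between tokens.}

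\section{A universal floor on the number of evaluations}\label{sec:lower}

Could higher-order solvers, correctors, remasking, or confidence-based decoding do better?
To cover all of them, we let a \emph{sampler} be any randomized algorithm that evaluates the head at adaptively chosen pairs $(z,t)$ and outputs a sequence in $\Y^L$, whose law we call $\hat p$.
One evaluation returns all $L$ distributions $\mu_i^\theta$, and hence also the denoiser and the score they define.
The sampler knows the noising process and all the parameters below, and its computation is unlimited.
The head is its only access to $q$.

\begin{theorem}[Evaluation floor]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property.
Consider any token-factorizing process on a unit clock, and let $L\ge2$, $\kappa\in[1/L,1]$, $\varepsilon\ge1/L$, $D\ge C\varepsilon\log L$, and $\Gamma:=L\min\{1,\varepsilon\}/D\ge C$.
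For every sampler that makes at most $N$ evaluations, where
\begin{equation}\label{eq:floor}
\boxed{\;N+1\le c\,\kappa\,\frac D\varepsilon\,\log\Gamma,\;}
\end{equation}
there are a distribution $q$ and a hollow head such that
\[
\DTC(q)\le D,\qquad \delta\le\kappa\varepsilon,\qquad \sup_te(t)\le\frac{\kappa\varepsilon}{\log\Gamma},
\qquad\text{and yet}\qquad \KL{q}{\hat p}>\varepsilon .
\]
\end{theorem}

The hard head is accurate at every single time, so the bound does not exploit the time average in $\delta$.
The theorem allows $\varepsilon\gg1$, which is the relevant case when accuracy is measured per token.
Taking $\varepsilon=1$ and $D=L/C$ gives a floor of $\Omega(\kappa L)$.
For fixed $\kappa$, no regular token-wise noise therefore beats the $L$ evaluations of autoregressive decoding by more than a constant factor in the worst case.

\paragraph{The construction.}
We outline the case of small $\varepsilon$; App.~\ref{app:lower} has the proof.
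The data are uniform signs, except for a mass of order $\varepsilon$ spread over slightly biased product distributions with random sign patterns.
These components come in $k\asymp D/\varepsilon$ weight classes and $J\asymp\log\Gamma$ bias scales.
The head reports the true cavity where some component has posterior weight at least of order $\kappa$, and otherwise reports the uniform distribution.
The contributions it omits have independent signs, so they largely cancel and cost only $O(\kappa\varepsilon)$ in the ELBO.
A given evaluation, however, uncovers a component with probability $O(\varepsilon/(\kappa kJ))$.
The noise enters this probability only through a vector in $[-1,1]^L$, and our estimate is uniform in that vector.
To reproduce the hidden mass, a sampler must succeed with probability of order $\varepsilon$, which takes $\Omega(\kappa kJ)$ evaluations.

\medskip
Let $N^\star(D,\varepsilon,\kappa)$ be the least $N$ for which some sampler with at most $N$ evaluations has $\KL{q}{\hat p}\le\varepsilon$ whenever $\DTC(q)\le D$ and $\delta\le\kappa\varepsilon$.

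\begin{corollary}[The cost of sampling]\label{cor:theta}
Fix $\kappa,\gamma\in(0,1)$.
For $L$ large enough, $\varepsilon\ge1/L$, and $C\varepsilon\log L\le D\le L^{1-\gamma}\min\{1,\varepsilon\}$,
\[
N^\star(D,\varepsilon,\kappa)=\Theta\Big(\frac D\varepsilon\log L\Big)
\]
for every interpolating kernel with $V\le2^L$, with constants depending only on $\kappa$ and $\gamma$.
The same holds for hollow heads under any fixed irreducible constant generator, with constants that also depend on the generator.
In both cases the ancestral sampler attains this order.
\end{corollary}

\takeaway{When the excess NELBO is a fixed fraction of the target error, masked, uniform, and hybrid diffusion have the same worst-case cost, and ancestral sampling is optimal up to a constant. A faster guarantee needs more structure in the data or the head, or a head that is far more accurate than the samples have to be.}

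\section{Related work}\label{sec:related}

We build on the identity \eqref{eq:source} of \citet{casado2026}.
The role of the cavity was found by them and by \citet{gourevitch2026}, and the shifted grid is the low-discrepancy time sampling that \citet{kingma2021} use for training.
For masked diffusion, the split into learning and factorization error, and bounds through $\TC$ and $\DTC$, were developed by \citet{licai2025,chen2025,lavenant2025,zhao2026,dmitriev2026a}.
The closest upper bounds are those of \citet{dmitriev2026b} for uniform and remasking noise, \citet{wainwright2026} for product-reference noise, and \citet{chenwang2026} for uniform and Gaussian noise.
The first two also give exact representations of the discretization error for general product processes, and Wainwright obtains the $\TC$ bound for his kernels.
Telescoping $\DTC$ along the grid is their idea, and Lemma~\ref{lem:fact} follows Chen and Wang in combining it with a reverse data-processing inequality.
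The learning error enters the bound of Dmitriev et al.\ at the grid times and up to a constant, and that of Chen and Wang as a supremum over time multiplied by a logarithm.
Theorem~\ref{thm:finite} adds the extension to all regular kernels, by a derivative-of-energy computation in the manner of \citet{bakry1985}, and the two-sided comparison with the NELBO with leading constant one.

For lower bounds, \citet{dmitriev2026a} treat the $\tau$-leaping sampler.
Against all samplers, bounds nearly linear in $L$ are known for masked diffusion \citep{chen2025,chenwang2026}, and $\widetilde\Omega(\sqrt L)$ for Gaussian \citep{xun2026} and uniform diffusion \citep{chenwang2026}.
These hold for polynomially accurate heads, so Theorem~\ref{thm:lower} does not subsume them when $\kappa$ is very small.
The plan of planting a random codebook and answering most queries as if it were absent is due to Xun and Price.
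For Gaussian noise, two recent preprints establish a trade-off between score accuracy and query count in terms of the dimension \citep{accuracy2026,settling2026}.
The first proves bounds beyond the square root by hiding extra mass behind a product distribution, and is the closest precedent for our construction and for the factor $\kappa$ in \eqref{eq:floor}.
To our knowledge, Theorem~\ref{thm:lower} is the first bound that covers every regular discrete kernel, and the first to show that the factors $1/\varepsilon$ and $\log L$ in the $\DTC$ rate are necessary for all samplers.

\section{Conclusion}\label{sec:conclusion}

The Oracle Distance identity survives discretization with a remainder of order $h(\delta+\DTC)$.
The resulting $(\DTC/\delta)\log L$ evaluations are also necessary, in the worst case, to come within a constant factor of $\delta$.

Several questions remain.
Our bounds match for fixed $\kappa$, but the floor shrinks linearly as $\kappa\to0$, so they do not determine the cost of sampling from a nearly exact head.
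Outside the interpolating family, Theorem~\ref{thm:finite} needs a hollow head.
Unlike \eqref{eq:source}, both theorems need token-wise noise.
Finally, the hard head is an arbitrary function, and we do not know whether small networks can be equally hard.

\subsubsection*{Reproducibility statement}
The paper reports no experiments. Apps.~\ref{app:token}--\ref{app:lower} contain all proofs.

\appendix
\numberwithin{equation}{section}

\section{Single-token estimates}\label{app:token}

\subsection{Unit clocks}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
On a clock $\tau$ with $dt/d\tau=\phi(t)$, the rates are $\phi R$, and $\partial_\tau\log(\phi R)=\phi'+\phi\,\partial_t\log R$.

(a) We have $K_t(a,x)>0$ exactly when $x$ is reachable from $a$ in the jump graph.
So wherever the right side of an inequality in \eqref{eq:clock} vanishes, both sides vanish for all $t$.
Let $M(t)$ be one plus the largest of the remaining ratios of left side to right side, over all positions.
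This function is finite and continuous.
Put $\phi_0=1/(2M)$ on $(0,T)$ and $\phi_0=0$ elsewhere, and let $\phi(t)=\inf_{v\in\R}\{\phi_0(v)+|t-v|/2\}$.
Then $\phi$ is $\frac12$-Lipschitz and positive on $(0,T)$, and $\phi(t)\le\frac12\min\{1/M(t),\,t,\,T-t\}$.
Hence $\tau=\int dt/\phi$ maps $(0,T)$ onto $\R$, and \eqref{eq:clock} holds on this clock.

(b) On this clock $\partial_t\beta=\alpha\beta$, and $R_t(x,y)=\beta_t\omega(y)$ for $y\ne x$.
The exit rates are at most $\beta_t$.
The middle sum in \eqref{eq:clock} is at most $\beta_t\omega(x)\le K_t(a,x)$, and $\partial_tR_t=\alpha_tR_t$.

(c) Let $\Pi=\mathrm{Id}+R$, a stochastic matrix.
For $x$ reachable from $a$, write $K_t(a,x)=e^{-t}F(t)$ with $F(t)=\sum_nt^n\Pi^n(a,x)/n!$.
Then $\sum_{y\ne x}K_t(a,y)R(y,x)/K_t(a,x)\le F'(t)/F(t)$.
The quantity $tF'/F$ is the mean of $n$ under weights proportional to the terms of the series.
It is nondecreasing in $t$, hence bounded on $(0,1]$.
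For $t\ge1$, Jensen's inequality gives $2^{tF'/F}\le F(2t)/F(t)\le e^{2t}/F(1)$.
So $F'/F\le M(1+1/t)$ for some $M\ge1$ and all such pairs $(a,x)$.
Now $\phi(t)=t/(M(1+t))$ satisfies $\phi\le1$, $|\phi'|\le1$, and $\phi F'/F\le1$.
\end{proof}

\subsection{The rate of information loss varies slowly}

\begin{lemma}[Energy estimate]\label{lem:energy}
On a unit clock, let $\mu$ be a distribution on $\Y$, and let $\zeta\in\R^\Y$ vanish off its support.
The support of $m_t=\mu K_t$ is constant in $t$ and closed under forward jumps.
On this support define
\[
f_t=\frac{\zeta K_t}{m_t},\qquad \chi_t=\sum_xm_t(x)f_t(x)^2,\qquad
\cE_t(g)=\sum_{x\ne y}m_t(x)R_t(x,y)\big(g(x)-g(y)\big)^2 .
\]
Then $-\partial_t\chi_t=\cE_t(f_t)\le4\chi_t$, and $\cE_v(f_v)\le e^{6|t-v|}\cE_t(f_t)$ for all $v,t$.
\end{lemma}

\begin{proof}
Write $c(x,y)=m(x)R(x,y)$ for $x\ne y$.
By \eqref{eq:clock}, the outflow $\sum_yc(x,y)$ and the inflow $\sum_yc(y,x)$ both lie in $[0,m(x)]$.
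So no mass flows to a state with $m(x)=0$, and $|\partial_tm|\le m$, which gives the claims on the support.
It also follows that $|\partial_tc|\le2c$, and that for every $g$
\begin{equation}\label{eq:form}
\cE(g)\le2\sum_{x\ne y}c(x,y)\big(g(x)^2+g(y)^2\big)\le4\sum_xm(x)g(x)^2 .
\end{equation}
Both $m$ and $mf$ solve the forward equation, so
\begin{equation}\label{eq:df}
m(y)\,\partial_tf(y)=\sum_{x\ne y}c(x,y)\big(f(x)-f(y)\big).
\end{equation}
Consequently
\[
\partial_t\chi=\sum_{x\ne y}c(x,y)\big[f(y)^2-f(x)^2+2f(y)(f(x)-f(y))\big]=-\cE(f),
\]
and $\cE(f)\le4\chi$ by \eqref{eq:form}.
Cauchy--Schwarz in \eqref{eq:df} gives $\sum_ym(y)(\partial_tf(y))^2\le\cE(f)$.
Hence $\cE(\partial_tf)\le4\cE(f)$, again by \eqref{eq:form}.
For almost every $t$ we obtain
\[
\Big|\frac d{dt}\cE_t(f_t)\Big|\le2\cE(f)+2\sqrt{\cE(f)\,\cE(\partial_tf)}\le6\,\cE(f),
\]
and Gr\"onwall's inequality concludes.
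\end{proof}

We pass from $\chi$ to KL divergences with Taylor's formula,
\begin{equation}\label{eq:taylor}
\Phi(a,b)=\int_0^1(1-u)\,\frac{(a-b)^2}{b+u(a-b)}\,du ,
\end{equation}
using that $\KL{m}{m'}=\sum_x\Phi(m(x),m'(x))$ for probability vectors.

\begin{lemma}[KL dissipation]\label{lem:kl}
On a unit clock, let $\mu\ll\nu$ be distributions on $\Y$, and put
\[
d_t=\KL{\mu K_t}{\nu K_t},\qquad
g_t=\sum_x\mu K_t(x)\sum_{y\ne x}\Phi\big(r^\mu_t(x,y),r^\nu_t(x,y)\big).
\]
For $s=t-h<t$,
\begin{gather}
e^{-6h}hg_t\le d_s-d_t\le e^{6h}hg_t,\label{eq:kl1}\\
d_s-d_t\le(e^{6h}-1)\min\big\{d_t,\ \KL\mu\nu-d_s\big\}.\label{eq:kl2}
\end{gather}
\end{lemma}

\begin{proof}
Let $m=\mu K_t$, $m'=\nu K_t$, and $\varphi=m/m'$.
Both supports are constant and closed under jumps, so the forward equation gives
\[
-\partial_td_t=\sum_{x:\,m(x)>0}\ \sum_{y\ne x}R_t(y,x)\Big[m(y)\log\frac{\varphi(y)}{\varphi(x)}+m'(y)\varphi(x)-m(y)\Big].
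\]
The bracket equals $\Phi(m(y),m'(y)\varphi(x))$.
By the homogeneity of $\Phi$, this shows $-\partial_td_t=g_t$.

For $u\in(0,1)$, apply Lemma~\ref{lem:energy} to the distribution $\nu+u(\mu-\nu)$ and to $\zeta=\mu-\nu$, and mark the resulting quantities with a superscript $u$.
By \eqref{eq:taylor}, $d_t=\int_0^1(1-u)\chi^u_t\,du$.
By Tonelli's theorem, $d_s-d_t=\int_s^t\tilde g_v\,dv$, where $\tilde g_v=\int_0^1(1-u)\cE^u_v(f^u_v)\,du$.
The lemma gives $\tilde g_t\le4d_t<\infty$ and $\tilde g_v\le e^{6|t-v|}\tilde g_t$.
In particular $\tilde g$ is continuous, so $\tilde g=g$.

Integrating $e^{-6h}g_t\le g_v\le e^{6h}g_t$ over $[s,t]$ gives \eqref{eq:kl1}.
The bound $g\le4d$ gives $d_s\le e^{4h}d_t$, and hence the first half of \eqref{eq:kl2}.
For the second half, $d_s-d_t\le g_s(e^{6h}-1)/6$.
Since $d_v\le\KL\mu\nu$ for every $v$ by data processing, also $\KL\mu\nu-d_s\ge\int_{-\infty}^sg_v\,dv\ge g_s/6$.
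\end{proof}

\subsection{Heads that see their own token}

For interpolating kernels, the comparison between a step and a rate holds separately for each value of the current token.

\begin{lemma}[Step against rate]\label{lem:step}
Take an interpolating kernel on the clock $\log(\beta/\alpha)$, and let $s=t-h<t$.
If $\mu K_t(x)>0$ and $\nu K_t(x)>0$, then
\[
he^{-3h}\,\Delta\le\KL{P^\mu_{s,t}(x,\cdot)}{P^\nu_{s,t}(x,\cdot)}\le he^{5h}\,\Delta,
\qquad \Delta:=\sum_{y\ne x}\Phi\big(r^\mu_t(x,y),r^\nu_t(x,y)\big).
\]
\end{lemma}

\begin{proof}
If $\omega(x)=0$, both steps stay at $x$ and both rates vanish, so assume $\omega(x)>0$.
Write $\beta=\beta_t$ and $\lambda=1-e^{-h}$.
Then $\alpha_t/\alpha_s=1-\lambda\beta$, so $K_{s,t}(y,\cdot)=(1-\lambda\beta)\one\{\cdot=y\}+\lambda\beta\omega$.
Put $\vartheta=\beta\omega(x)/\mu K_t(x)\in(0,1]$.
For $y\ne x$, \eqref{eq:maps} gives $r(y)=\vartheta\,\mu K_t(y)$ and $P(y)=\lambda\vartheta\,\mu K_s(y)$.
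Therefore
\[
\vartheta=\beta\omega(x)+\sum_{y\ne x}r(y)\le1,\quad
P(y)=\frac{\lambda\,\big(r(y)-\lambda\beta\omega(y)\vartheta\big)}{1-\lambda\beta},\quad
r(y)\ge\beta\omega(y)\vartheta,\quad P(x)\ge1-\lambda .
\]
These relations are affine in $(r,\vartheta,P)$ and hold for $\nu$ as well.
They therefore hold along the segment joining the two triples.

Fix an interior point of the segment, let a dot denote the derivative along it, and put $\|w\|^2=\sum_{y\ne x}w(y)^2/r(y)$.
States with $r(y)=0$ have $\omega(y)=\dot r(y)=P(y)=0$ and are omitted.
Cauchy--Schwarz gives $|\dot\vartheta|\le\sqrt\vartheta\,\|\dot r\|$, and the lower bound on $r$ gives $\|\beta\omega\|^2\le1/\vartheta$.
Thus $\|\beta\omega\dot\vartheta\|\le\|\dot r\|$.
Moreover $r(y)-\lambda\beta\omega(y)\vartheta$ lies between $(1-\lambda)r(y)$ and $r(y)$.
It follows that
\[
\lambda(1-\lambda)^2\|\dot r\|^2\le\sum_{y\ne x}\frac{\dot P(y)^2}{P(y)}\le\frac{\lambda(1+\lambda)^2}{(1-\lambda)^2}\|\dot r\|^2 .
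\]
Since $he^{-h}\le\lambda\le h$, these two factors lie in $[he^{-3h},he^{4h}]$.
On the diagonal, $|\dot P(x)|=|\sum_{y\ne x}\dot P(y)|\le\lambda|\dot\vartheta|/(1-\lambda)$, so $\dot P(x)^2/P(x)\le h^2e^{3h}\|\dot r\|^2$.
Altogether, $\sum_y\dot P(y)^2/P(y)$ lies between $he^{-3h}\|\dot r\|^2$ and $he^{5h}\|\dot r\|^2$.
Integrating along the segment as in \eqref{eq:taylor} proves the claim.
\end{proof}

\section{The finite-step Oracle Distance}\label{app:finite}

\begin{lemma}[Factorization error]\label{lem:fact}
On a unit clock, for any grid $t_0<\dots<t_N$ with spacing $h$,
\[
\sum_{k=1}^N\TC(Z_{t_{k-1}}\mid Z_{t_k})\le(e^{6h}-1)\min\{\TC(X),\DTC(X)\}.
\]
\end{lemma}

\begin{proof}
Fix one step $s<t$ and define
\[
A_v=\sum_iI(Z^i_v;Z^{-i}_s\mid Z^{-i}_t)\quad(v=s,t),\qquad
A_\circ=\sum_iI(X^i;Z^{-i}_s\mid Z^{-i}_t).
\]
Given $X^i$, the trajectory at position $i$ is independent of all other positions.
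So the $i$-th terms of $A_v$ and $A_\circ$ are $\E\,\KL{\mu K_v}{\nu K_v}$ and $\E\,\KL\mu\nu$, where
\[
\mu=\Law(X^i\mid Z^{-i}_s,Z_t^{-i}),\qquad \nu=\Law(X^i\mid Z^{-i}_t).
\]
Almost surely $\mu\ll\nu$, so \eqref{eq:kl2} applies.
By the chain rule, $A_s-A_t=\sum_iI(Z^i_s;Z^{-i}_s\mid Z_t)$, which is at least $\TC(Z_s\mid Z_t)$.
Hence
\begin{equation}\label{eq:onestep}
\TC(Z_s\mid Z_t)\le(e^{6h}-1)\min\{A_t,\ A_\circ-A_s\}.
\end{equation}
It remains to sum each entry of the minimum over the grid.

\emph{Dual total correlation.}
With $n_i=H(Z^i_t\mid Z^i_s)$ we have
\begin{align*}
H(Z_s\mid Z_t)&=H(Z_s)+\textstyle\sum_in_i-H(Z_t),\\
H(Z^i_s\mid Z^{-i}_s,Z_t)&=H(Z^i_s\mid Z^{-i}_s)+n_i-H(Z^i_t\mid Z^{-i}_s).
\end{align*}
Subtract the second line, summed over $i$, from the first.
Since $A_t=\sum_i[H(Z^i_t\mid Z^{-i}_t)-H(Z^i_t\mid Z^{-i}_s)]$, the result is
\[
0\le\DTC(Z_s\mid Z_t)=\DTC(Z_s)-\DTC(Z_t)-A_t .
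\]
So the terms $A_t$ sum to at most $\DTC(Z_{t_0})$.
The same identity for the pair $(X,Z_{t_0})$ gives $\DTC(Z_{t_0})\le\DTC(X)$.

\emph{Total correlation.}
With $n'_i=H(Z^i_s\mid X^i,Z^i_t)$, expanding $I(X;Z_s\mid Z_t)$ and $I(X^i;Z_s\mid Z_t)$ gives
\begin{align*}
H(X\mid Z_t)-H(X\mid Z_s)&=H(Z_s\mid Z_t)-\textstyle\sum_in'_i,\\
H(X^i\mid Z_t)-H(X^i\mid Z_s)&=H(Z^i_s\mid Z_t)-n'_i+I(X^i;Z^{-i}_s\mid Z^i_s,Z^{-i}_t).
\end{align*}
By the chain rule, the last terms sum over $i$ to $A_\circ-A_s$.
Therefore
\[
\TC(X\mid Z_t)-\TC(X\mid Z_s)=\TC(Z_s\mid Z_t)+A_\circ-A_s .
\]
So the terms $A_\circ-A_s$ sum to at most $\TC(X\mid Z_{t_N})$.
Finally, $\TC(X\mid Z_t)=\TC(X)+I(X;Z_t)-\sum_iI(X^i;Z_t)\le\TC(X)$, because a product channel satisfies $I(X;Z_t)\le\sum_iI(X^i;Z^i_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By definition, $\NELBO_N-H(q)$ is the KL divergence between the laws of $(U,Z_{t_N},\dots,Z_{t_0},X)$ under the noising process and under the sampler.
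Data processing gives the inequality in \eqref{eq:main}.
Given $U$, both laws are Markov in the order written.
The KL divergence from a joint law to a product law is the total correlation of the former plus the divergences between the marginals.
The chain rule therefore gives the equality in \eqref{eq:main}, with
\[
\cF=\E_U\sum_{k=1}^N\TC(Z_{t_{k-1}}\mid Z_{t_k}),\qquad \cL=\E_U\sum_{k=1}^N\ell(t_k),
\]
where
\[
\ell(t)=\sum_i\E\,\KL{P^{\mu^\star_i}_{t-h,t}(Z^i_t,\cdot)}{P^{\mu^\theta_i}_{t-h,t}(Z^i_t,\cdot)}.
\]
Lemma~\ref{lem:fact} bounds $\cF$.
We claim that $e^{-6h}h\,e(t)\le\ell(t)\le e^{6h}h\,e(t)$.
For an interpolating kernel this follows from Lemma~\ref{lem:step}, applied to each value of $Z_t$.

For a hollow head, condition on $Z^{-i}_t$, which fixes both $\mu=\mu^\star_i$ and $\nu=\mu^\theta_i$.
With $s=t-h$, the pair $(Z^i_s,Z^i_t)$ then has law $\mu K_s(y)K_{s,t}(y,x)$.
Its KL divergence from the same law with $\nu$ in place of $\mu$ is $d_s$.
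Expanded in the other order, this divergence is $d_t$ plus the expected divergence between the two reverse steps.
So the conditional contribution of position $i$ to $\ell(t)$ is $d_s-d_t$, while its contribution to $e(t)$ is $g_t$.
The claim now follows from \eqref{eq:kl1}.

Each $t_k$ is uniform on the $k$-th of the $N$ equal subintervals of $I$.
Hence $\E_U\sum_{k=1}^Nh\,e(t_k)=\delta_I$, which proves \eqref{eq:bounds}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Let $A=2\log(2NL^2\log(eV))$, $h=2A/(N-1)$, and $I=[-A,A+h]$.
Then $t_0\le-A$ and $t_N\ge A$, so $\beta_{t_0}$ and $\alpha_{t_N}$ are at most $e^{-A}$.

Take the prior $(\alpha_{t_N}\mathrm{unif}(\Y)+\beta_{t_N}\omega)^{\otimes L}$.
By joint convexity of the KL divergence, the prior term is at most $L\alpha_{t_N}\log V$.

Let the decoder keep each token of $\Y$ with probability $\alpha=\alpha_{t_0}$, and output a uniform token in all other cases.
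It is correct with probability at least $\alpha$ on an uncorrupted token, and at least $\beta/V$ on a corrupted one.
The decoder term is at most the cross-entropy, hence at most
\[
L\big[\alpha\log(1/\alpha)+\beta\log(V/\beta)\big]\le L\beta\log(eV/\beta).
\]
Altogether $\cB(t_0,t_N)\le Le^{-A}(1+A+2\log V)\le2L\log(eV)e^{-A/2}=1/(NL)$.
Apply Theorem~\ref{thm:finite} with $\delta_I\le\delta$.
\end{proof}

\begin{remark}[The coefficient of $\delta$]\label{rem:one}
Call two of the tokens $\pm1$, and let the head always return the uniform distribution on them.
Fix $\rho\in(0,1]$, and for $\sigma\in\{\pm1\}^L$ let $q_\sigma$ be the product law on $\{\pm1\}^L$ with means $\rho\sigma^i$.
Then $\TC=\DTC=0$.
Integrating $g_t=-\partial_td_t$ gives $\delta\le\KL{q_\sigma}{\mathrm{unif}}$, with equality if the noise eventually forgets its input.
The output law of a sampler does not depend on $\sigma$, and the $q_\sigma$ average to the uniform law.
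So for some $\sigma$ we have $\KL{q_\sigma}{\hat p}\ge\KL{q_\sigma}{\mathrm{unif}}\ge\delta$, whatever the number of evaluations.
\end{remark}

\section{The evaluation floor}\label{app:lower}

We first build a random instance on one block of $n$ positions, and then combine independent blocks.

\subsection{The hard distribution}\label{app:block}

Fix integers $k\ge2$ and $n\ge64k$, and let $J=\lfloor\log_4(n/(16k))\rfloor\ge1$.
Fix $\eta\in(0,1]$ and a negative integer power of two $a$ such that
\begin{equation}\label{eq:params}
p:=aJk\le\tfrac12,\qquad e^{k/4}\ge\frac{208\,n^5}{\eta p^2}.
\end{equation}
Since $J,k\le n$, this implies
\[
a2^k\ge1,\qquad ne^{-k/4}\le\eta,\qquad 208\,n^2J^32^{-k}\le\eta p^2 .
\]
For each \emph{scale} $\ell\in\{1,\dots,J\}$ and each $s\in\{k+1,\dots,2k\}$, create $a2^s$ components $j$, each with weight $a_j=2^{-s}$ and bias $\rho_j=2^{-\ell}$.
The weights sum to $p$.
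Give the components independent uniform sign vectors $\sigma_j\in\{\pm1\}^n$, and write $\E_\sigma$ and $\P_\sigma$ for this randomness.
Call two of the tokens $\pm1$, and define
\begin{equation}\label{eq:q}
q(x)=2^{-n}\Big[1-p+\sum_ja_j\prod_{i=1}^n(1+\rho_j\sigma^i_jx^i)\Big],\qquad x\in\{\pm1\}^n .
\end{equation}

Let $u^i_t=\frac12[K^i_t(1,\cdot)+K^i_t(-1,\cdot)]$ and $u_t=\bigotimes_iu^i_t$.
Put
\[
b_i(x)=\frac{K^i_t(1,x)-K^i_t(-1,x)}{2u^i_t(x)}\in[-1,1],\qquad\text{with }0/0=0 .
\]
A \emph{point} is either a query $(z,t)$ or an output $x\in\Y^n$.
To a query we attach the vector $b=(b_i(z^i))_i$.
To an output we attach $b_i=x^i$ if $x^i=\pm1$, and $b_i=0$ otherwise.
At any point, define
\[
B=\sum_ib_i^2,\qquad W_j=\prod_i(1+\rho_j\sigma^i_jb_i),\qquad w_j=a_jW_j,\qquad \Lambda=1-p+\sum_jw_j .
\]
Let $w^{-i}_j$ be $w_j$ without its $i$-th factor, so that $w^{-i}_j\le2w_j$.
Applying the noise to each component of \eqref{eq:q} gives $q_t(z)=u_t(z)\Lambda(z,t)$.
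The true cavity is
\begin{equation}\label{eq:cavity}
\mu^\star_i(\pm1)\ \propto\ 1-p+\sum_jw^{-i}_j(1\pm\rho_j\sigma^i_j),
\end{equation}
and we use this formula also at queries of probability zero.

\begin{lemma}[Few components are visible]\label{lem:spikes}
At every fixed point, the variables $v_j=\min\{w_j,\eta\}$ satisfy
\[
\sum_j\E_\sigma v_j^2\le17\,a\eta,\qquad
\sum_j\rho_j^2\,\E_\sigma v_j^2\le\frac{171\,a\eta k}{k+B}.
\]
\end{lemma}

\begin{proof}
Fix a scale $\ell$ with bias $\rho=2^{-\ell}$.
Let $\Psi_\ell$ be its contribution to the first sum, and let $W$ have the common law of its $W_j$.
By independence of the signs and the inequality $\frac12(\sqrt{1+x}+\sqrt{1-x})\le1-x^2/8$,
\begin{equation}\label{eq:moments}
\E W=1,\qquad \E W^2\le e^{\rho^2B},\qquad \E\sqrt W\le e^{-\rho^2B/8}.
\end{equation}
We have
\[
\Psi_\ell=a\,\E\sum_{s=k+1}^{2k}\min\{2^{-s}W^2,\,2^s\eta^2\}.
\]
Splitting the sum at $2^s=W/\eta$ leaves two geometric series, each at most $2\eta W$.
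Thus $\Psi_\ell\le4a\eta$ for every scale.

Call the scale \emph{active} if $k/4\le\rho^2B\le16k$.
At most four scales are active.
If $\rho^2B<k/4$, then $\Psi_\ell\le a2^{-k}\E W^2\le ae^{-k/4}$.
If $\rho^2B>16k$, we use $v_j^2\le\sqrt{w_j}$ to get
\[
\Psi_\ell\le a\sum_{s\le2k}2^{s/2}e^{-2k}\le4a2^ke^{-2k}\le ae^{-k/4}.
\]
The first sum is therefore at most $16a\eta+Jae^{-k/4}\le17a\eta$.

For the second sum, note that $B\ge k$ if any scale is active, because $\rho^2\le\frac14$.
So the active values of $\rho^2$ sum to at most $\frac43\cdot\frac{16k}B\le\frac{128}3\cdot\frac k{k+B}$.
The inactive scales contribute at most $\frac13ae^{-k/4}\le\frac{a\eta}{3n}\le\frac13\cdot\frac{a\eta k}{k+B}$.
The claim follows from $4\cdot\frac{128}3+\frac13=171$.
\end{proof}

\subsection{An accurate head that reveals little}

Let $r_i(x,y)=R^i_t(y,x)u^i_t(y)/u^i_t(x)$ be the reverse rate of the uniform distribution on $\pm1$.
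Define
\begin{gather*}
G_i(x)=\sum_{y\ne x}r_i(x,y)\big(b_i(y)-b_i(x)\big)^2,\qquad
\xi_{ij}=\rho_j\sigma^i_jw^{-i}_j\,\one\{w^{-i}_j<2\eta\},\\
S_t=\E_{z\sim u_t}\sum_iG_i(z^i)\Big(\sum_j\xi_{ij}\Big)^2 .
\end{gather*}
Call a time $t$ \emph{bad} if $S_t>\E_\sigma S_t+a\eta k$.
At position $i$, the head returns the true cavity \eqref{eq:cavity} if $t$ is bad or $\max_jw^{-i}_j\ge2\eta$.
Otherwise it returns the uniform distribution on $\pm1$.
This head is hollow and satisfies $\mu^\star_i\ll\mu^\theta_i$.

\begin{lemma}[Accuracy of the head]\label{lem:head}
There is an absolute constant $C_1\ge1$ such that $\E_\sigma\delta\le\frac12C_1\eta p$, and $\sup_te(t)\le C_1\eta p/J$ for all signs.
Each fixed $t$ is bad with probability at most $a/\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: $e(t)\le2S_t$.}
Only the pairs $(z,i)$ at which the head returns the uniform distribution by default contribute to $e(t)$.
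Take such a pair, and let $\Lambda'$ be the value of $\Lambda$ after $z^i$ is replaced by $y$.
All the indicators in the $\xi_{ij}$ equal one, so
\[
\Lambda'-\Lambda=\big(b_i(y)-b_i(z^i)\big)\sum_j\xi_{ij}.
\]
The model rate is $r=r_i(z^i,y)$ and the true rate is $r\Lambda'/\Lambda$.
Using $\Phi(\Lambda',\Lambda)\le(\Lambda'-\Lambda)^2/\Lambda$ and $\Lambda\ge\frac12$,
\[
q_t(z)\,\Phi(r\Lambda'/\Lambda,\,r)=u_t(z)\,r\,\Phi(\Lambda',\Lambda)\le2u_t(z)\,r\,(\Lambda'-\Lambda)^2 .
\]
Sum over $y$, $i$, and $z$.

\emph{Step 2: the mean of $S_t$.}
Fix $z$ and $i$.
The $\xi_{ij}$ are independent over $j$, and they have mean zero because $w^{-i}_j$ does not involve $\sigma^i_j$.
Also $|\xi_{ij}|\le2\rho_jv_j$.
Lemma~\ref{lem:spikes} gives
\[
\E_\sigma S_t\le684\,a\eta k\sum_i\E_{z\sim u_t}\frac{G_i(z^i)}{k+B(z)} .
\]
Let $\bar B_t=\E_{u_t}B\in[0,n]$.
Under $u_t$, the variable $Y=B-b_i(z^i)^2\le B$ is independent of $z^i$, and it is a sum of independent variables with values in $[0,1]$.
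So its mean $\bar y$ is at least $\bar B_t-1$, and its variance is at most $\bar y$.
Taking expectations in
\[
\frac1{k+Y}=\frac1{k+\bar y}-\frac{Y-\bar y}{(k+\bar y)^2}+\frac{(Y-\bar y)^2}{(k+\bar y)^2(k+Y)}
\]
yields $\E[1/(k+Y)]\le2/(k+\bar y)\le4/(k+\bar B_t)$.

Now apply Lemma~\ref{lem:energy} at position $i$, with $\mu$ uniform on $\pm1$ and $\zeta(\pm1)=\pm\frac12$.
Then $f_t=b_i$ and $\cE_t(f_t)=\E_{u_t^i}G_i$, so $\sum_i\E_{u_t^i}G_i=-\partial_t\bar B_t\le4\bar B_t$.
We conclude that
\[
\E_\sigma S_t\le2736\,a\eta k\,\big(-\partial_t\log(k+\bar B_t)\big).
\]
The last factor is at most $4$, and its integral over $\R$ is at most $\log(1+n/k)\le6J$.
Recall that $a\eta k=\eta p/J$.
With Step~1, integrating over $t$ gives $\E_\sigma\delta=O(\eta p)$.
At bad times $e(t)=0$, and at all other times $e(t)\le2(\E_\sigma S_t+a\eta k)=O(\eta p/J)$.

\emph{Step 3: the variance of $S_t$.}
Let $S^{(j)}_t$ be $S_t$ with component $j$ deleted, so that it does not depend on $\sigma_j$.
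The Efron--Stein inequality \citep[Theorem~3.1]{boucheron2013} then states that $\Var_\sigma S_t\le\sum_j\E_\sigma(S_t-S^{(j)}_t)^2$.
We have $G_i\le4$ by \eqref{eq:clock}, and $|\xi_{ij}|\le v_j\le1$.
With $V_j=\sum_{j'\ne j}v_{j'}$, this gives
\[
|S_t-S^{(j)}_t|\le4n\,\E_{u_t}\big[v_j(1+2V_j)\big].
\]
Since $\E_{u_t}v_j\le\E_{u_t}w_j=a_j$, Cauchy--Schwarz bounds the square of the right side by $16n^2a_j\,\E_{u_t}[v_j(1+2V_j)^2]$.
At fixed $z$, the variables $v_j$ and $V_j$ are independent, with $\E_\sigma v_j\le a_j$, $\E_\sigma V_j\le1$, and $\E_\sigma V_j^2\le2$.
Hence
\[
\Var_\sigma S_t\le208\,n^2\sum_ja_j^2\le208\,n^2aJ2^{-k}.
\]
By Chebyshev's inequality and $ak=p/J$,
\[
\P_\sigma(t\text{ is bad})\le\frac a\eta\cdot\frac{208\,n^2J^32^{-k}}{\eta p^2}\le\frac a\eta.\qedhere
\]
\end{proof}

Call a point \emph{loud} if $\max_jw_j\ge\eta$, or if it is a query at a bad time.
Let $\cA$ be the set of loud outputs.

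\begin{lemma}[One block]\label{lem:block}
There is a distribution on the signs under which each fixed point is loud with probability at most $\pi:=36p/(\eta Jk)$, and under which the following always hold:
\begin{enumerate}[label=(\alph*),nosep]
\item at a query that is not loud, the head returns the uniform distribution on $\pm1$ at every position;
\item $\delta\le C_1\eta p$ and $\sup_te(t)\le C_1\eta p/J$;
\item $\DTC(q)\le2pk$ and $q(\cA)\ge p/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
With uniform signs, Lemmas~\ref{lem:spikes} and~\ref{lem:head} show that a fixed point is loud with probability at most $\sum_j\E_\sigma v_j^2/\eta^2+a/\eta\le18a/\eta$.
Condition the signs on the event $\delta\le C_1\eta p$, which has probability at least $\frac12$ by Markov's inequality.
This gives (b) and the bound $36a/\eta=\pi$.
Part (a) follows from $w^{-i}_j\le2w_j$.

For (c), we use that the dual total correlation of a mixture of products is at most the entropy of the mixture label $\Theta$ \citep{austin2020}.
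Indeed, $H(X)\le H(\Theta)+\sum_iH(X^i\mid\Theta)$, and $H(X^i\mid\Theta)=H(X^i\mid\Theta,X^{-i})\le H(X^i\mid X^{-i})$.
Here $H(\Theta)\le p+2pk\log2\le2pk$.

Finally, component $j$ has density $W_j$ with respect to the uniform law on $\{\pm1\}^n$.
The computation in \eqref{eq:moments} applies with $x$ uniform in place of $\sigma_j$ and with $B=n$.
Since $\rho_j^2n\ge16k$, component $j$ gives the event $\{w_j<\eta\}$ probability
\[
\E_x\big[W_j\one\{W_j<\eta/a_j\}\big]\le\sqrt{\eta/a_j}\;\E_x\sqrt{W_j}\le2^ke^{-2k}\le\tfrac12 .
\]
Summing over the components gives $q(\cA)\ge p/2$.
\end{proof}

\subsection{Independent blocks}

Large values of $\varepsilon$ require many blocks, which the sampler queries simultaneously.
We handle this by a conditioning argument of the kind used in product theorems for decision trees \citep{nisan1999}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.}
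Set
\[
M=\lceil16\varepsilon\rceil,\qquad n=\lfloor L/M\rfloor,\qquad k=\lfloor D/(16\varepsilon)\rfloor,\qquad \eta=\kappa/(16C_1).
\]
Since $M\le17\max\{1,\varepsilon\}$, we have $L/M\ge\Gamma D/(17\varepsilon)$.
For $C$ large enough it follows that $k\ge D/(32\varepsilon)\ge2$, that $n\ge\Gamma k/2\ge64k$, and that $J\ge\frac12\log\Gamma$.
Choose the power of two $a$ so that $4\varepsilon\le Mp<8\varepsilon$.
Then $1/(5L)\le p\le\frac12$.
Hence $208n^5/(\eta p^2)=O(L^8)$, while $k\ge(C/32)\log L$, so \eqref{eq:params} holds for $C$ large enough.
For $c$ small enough, \eqref{eq:floor} gives $N+1\le\eta Jk/900$, that is,
\begin{equation}\label{eq:budget}
(N+1)\pi\le p/25 .
\end{equation}

\emph{The instance.}
On $M$ disjoint blocks of $n$ positions, draw independent instances from Lemma~\ref{lem:block}.
Fill the remaining positions with uniform signs, for which the head is exact.
Let $q$ be the product of these distributions, and let the head act on each block separately.
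Both $\DTC$ and $e(t)$ are additive over the blocks, so
\[
\DTC(q)\le2Mpk\le D,\qquad \delta\le MC_1\eta p\le\frac{\kappa\varepsilon}2,\qquad
\sup_te(t)\le\frac{\kappa\varepsilon}{2J}\le\frac{\kappa\varepsilon}{\log\Gamma}.
\]

\emph{What the sampler can find.}
Fix the random seed of the sampler.
We may assume that it makes exactly $N$ queries, and we regard its output as point number $N+1$.
A block becomes \emph{exposed} the first time that the restriction of one of these points to it is loud.
After each point, record the newly exposed blocks and all their signs.
By Lemma~\ref{lem:block}(a), the record determines the answers so far, and hence the next point.

Fix a possible value of the record, which also fixes the earlier points.
The event that this record occurs is an intersection of one event per block.
For an unexposed block, the event is that none of the earlier points is loud, and it has probability at least $1-N\pi\ge\frac12$.
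Given the record, the unexposed blocks are therefore independent, and the next point exposes each of them with probability at most $2\pi$.

Let $F(x)$ be the number of blocks in which the output $x$ is loud.
For the output of the sampler, $F$ is at most the final number of exposed blocks.
By induction over the $N+1$ points, and then averaging over the seed,
\[
\E_\sigma\E_{\hat p}\,2^F\le(1+2\pi)^{M(N+1)}\le e^{2Mp/25},
\]
where $\E_\sigma$ now averages over the instance and the last step uses \eqref{eq:budget}.

\emph{Conclusion.}
Lemma~\ref{lem:block}(c) gives $\E_qF\ge Mp/2$ for every instance.
Apply the Donsker--Varadhan inequality $\KL q{\hat p}\ge\E_qf-\log\E_{\hat p}e^f$ with $f=F\log2$.
By Jensen's inequality,
\[
\E_\sigma\KL q{\hat p}\ge\Big(\frac{\log2}2-\frac2{25}\Big)Mp>\frac{Mp}4\ge\varepsilon .
\]
So some instance has $\KL q{\hat p}>\varepsilon$.
\end{proof}

\begin{remark}[Total variation]
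If $\varepsilon\le1/16$, there is a single block, and $\E_\sigma[q(\cA)-\hat p(\cA)]\ge p/2-2p/25>\varepsilon$.
In this range Theorem~\ref{thm:lower} also holds with total variation distance in place of $\KL q{\hat p}$.
\end{remark}

\subsection{Matching the two bounds}

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
Here $\Gamma\ge L^\gamma$, so Theorem~\ref{thm:lower} and Proposition~\ref{prop:clock} give $N^\star+1>c\kappa\gamma(D/\varepsilon)\log L$ in both cases.

For the upper bound take $N=\lceil C'(D/\varepsilon)\log L\rceil$, and note that $1\le D/\varepsilon\le L$.
It suffices to find a window of length $O(\log L)$ on the unit clock, and a data-independent prior and decoder, such that $\cB(t_0,t_N)=o(1/L)$.
Indeed, we then have $h=O(\varepsilon/(C'D))$, and Theorem~\ref{thm:finite} gives
\[
\KL q{p_N}\le\kappa\varepsilon+(e^{6h}-1)(\varepsilon+D)+o(1/L).
\]
This is at most $\varepsilon$ once $C'$, and then $L$, are large enough.

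For an interpolating kernel with $V\le2^L$, the proof of Corollary~\ref{cor:standard} provides such a window.

For an irreducible constant generator, rescale time so that the exit rates are at most one, and measure $t$ on this original clock.
Use the product of the stationary distribution $\omega$ as the prior.
By convexity, the prior term is at most $L\max_{a\in\Y}\KL{K_t(a,\cdot)}\omega$, which decays exponentially in $t$.
It is at most $L^{-2}$ for $t\ge C''\log L$, where $C''$ depends on the generator.
Use the decoder from the proof of Corollary~\ref{cor:standard} with $\beta=t$.
A token has jumped by time $t$ with probability at most $t$, so the decoder term is at most $L[-\log(1-t)+t\log(V/t)]$.
This is $O(L^{-2})$ for $t\le L^{-4}$.
By Proposition~\ref{prop:clock}(c), the interval $[L^{-4},C''\log L]$ has length $O(\log L)$ on a unit clock.
Since $h\le1$, extending it by one unit to the right gives the required window.
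\end{proof}

\end{document}
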